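# Robust Convex Optimization over Networks from Private Scenarios: Logarithmically Many Samples per Node

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how the sample size of scenario design must grow with the size of a network. We consider robust convex optimization with $n$ decision variables and $r$ constraints, each of which is a sum of $m$ uncertain convex terms. Each node holds one term and privately draws i.i.d. samples of its own uncertainty. The dependence among the $m$ uncertainties is unknown. We first show that the usual scenario problem can need order $m/\epsilon$ samples per node to reach violation probability $\epsilon$, even for $n=3$ and $r=1$. Then, we propose a batched scenario problem, again convex, that needs only $O(r(n+\ln(mr/\delta))/\epsilon)$ samples per node. With confidence $1-\delta$, its exact solution (with ties broken lexicographically) has violation probability at most $\epsilon$ under every joint law with the given marginals, and its cost is at most the robust optimal cost. For fixed $r$, $\epsilon\le1/16$ and $\delta\le1/6$, this sample size is optimal up to a constant among all sample-based methods with these guarantees. For fixed $n,r,\epsilon$ and $\delta\le 1/6$, the optimal size is asymptotic to $\ln m/(-\ln(1-\epsilon/r))$ as $m\to\infty$.

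## I. INTRODUCTION

Robust convex optimization (RCO) asks for a decision that satisfies convex constraints for all values of an uncertain parameter. The scenario approach enforces only sampled constraints. With $n$ variables, $O((n+\ln(1/\delta))/\epsilon)$ samples give violation probability at most $\epsilon$ with confidence $1-\delta$, whatever the distribution [2]–[4].

You, Tempo and Xie [1] solve scenario problems over networks whose nodes keep their samples private. One of their motivating problems is to minimize a sum of $m$ local worst-case costs [1, Examples 2 and 5]. They introduce one cost bound per node and let each node sample its own uncertainty. This adds $m$ variables, so the classical theory asks for order $(n+m)/\epsilon$ samples *at every node*. Enlarging the network thus increases the load on each processor.

Private samples also say nothing about how the local uncertainties move together. Loads at different sites, for example, may all peak in the same hour. A guarantee on their sum should therefore hold for every joint law with the sampled marginals. The usual union bound achieves this by giving each node a risk of $\epsilon/m$, which again costs order $m/\epsilon$ samples.

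We show that the right dependence on the network size is $\ln m$. There are three steps.

First, the linear growth is a property of the usual scenario problem and cannot be removed by a sharper analysis. It occurs with three variables, independent uncertainties and a unique optimizer (Theorem 1).

Second, we change the problem. Each node divides its samples into a *base* and several *batches*. Every batch, joined with the base, gives one copy of the network constraints. For $r$ additive convex constraints, the exact solution of this problem is reliable under arbitrary dependence with
$$O\big(r(n+\ln(mr/\delta))/\epsilon\big)$$
samples per node (Theorem 2). No moment, Lipschitz or Slater condition is needed.

Third, we prove lower bounds for all sample-based methods whose cost does not exceed the robust optimum, including methods that pool the data (Theorem 4). For $\delta\le 1/6$, they give the exact coefficient of $\ln m$ for every fixed $n$, $r$ and $\epsilon$. If also $\epsilon\le1/16$ and $r$ is fixed, they match Theorem 2 up to a constant in all other parameters.

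Two limitations should be noted. The number $n$ counts all decision variables, including any that belong to a single node. Also, when $r$ grows together with $n$ or $\ln(1/\delta)$, our bounds for continuous decisions do not match.

Section II states the problem, and Section III treats the usual scenario problem. Section IV introduces the batched problem and proves its guarantee. Lower bounds are given in Section V, applications in Section VI, and conclusions in Section VII.

**Notation:** We write $[k]=\{1,\ldots,k\}$ and $x_+=\max\{x,0\}$. The relation $\preceq$ and maxima of vectors are componentwise. The *solution* of a problem with variable $z$ and cost $c'z$ is the feasible point that minimizes $(c'z,z_1,z_2,\ldots)$ lexicographically, if there is one. A unique optimizer is always the solution. Solutions are measurable functions of the samples by standard results [17, Ch. 14].

## II. NETWORKED ROBUST CONVEX OPTIMIZATION AND SCENARIO APPROACH

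### A. Networked Robust Convex Optimization

Node $j\in[m]$ has an uncertainty $q_j$ with law $\mathbb P_j$ on a Borel set $\mathcal Q_j$, and a function $f_j=(f_{j1},\ldots,f_{jr}):\mathbb R^n\times\mathcal Q_j\to\mathbb R^r$. The RCO is
$$\min_{\theta\in\Theta}c'\theta\quad\text{subject to}\quad\sum_{j=1}^m f_j(\theta,q_j)\preceq0,\ \ \forall q\in\mathcal Q_1\times\cdots\times\mathcal Q_m.\tag{1}$$

**Assumption 1 (Convexity).** The set $\Theta\subseteq\mathbb R^n$ is closed and convex, and every $f_{js}(\cdot,q_j)$ is convex.

**Assumption 2 (Private sampling).** Every $f_{js}(\theta,\cdot)$ is Borel. Node $j$ holds a list $S_j$ of $N$ i.i.d. samples from $\mathbb P_j$, and the $m$ lists are independent.

Assumption 2 concerns the samples only. The uncertainties that the network later faces may be dependent.

### B. Motivating Examples

**Example 1 (Distributed robust optimization).** The problem $\min_{x\in X}\sum_j\sup_{q_j}h_j(x,q_j)$ of [1, Example 2] has the form (1). Take $\theta=(x,t)\in X\times\mathbb R$, cost $t$, $r=1$ and $f_j=h_j-t/m$. A violation means that the realized network cost exceeds the announced level $t$.

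**Example 2 (Shared resources).** Let $f_{js}$ be the consumption of resource $s$ at node $j$, minus $1/m$ of its capacity. All nodes may be driven by one disturbance, so that $q_1=\cdots=q_m$, while each has recorded it on different occasions.

### C. Scenario Approach with Private Samples

**Definition 1 (Worst-case violation probability).** Let
$$V(\theta)=\sup_{\mathbb P}\ \mathbb P\Big\{\sum_{j=1}^m f_j(\theta,q_j)\not\preceq0\Big\},$$
where $\mathbb P$ ranges over all joint laws with marginals $\mathbb P_1,\ldots,\mathbb P_m$. Let $J(\epsilon)=\inf\{c'\theta:\theta\in\Theta,\ V(\theta)\le\epsilon\}$.

Thus $J(0)$ is the robust optimal cost when null sets are ignored. It is at most the value of (1).

**Problem 1 (Sample complexity per node).** A *scheme* maps $\Theta$, $c$, the functions $f_j$ and the samples to a point $\theta\in\Theta$. It may be randomized, and it accesses the laws $\mathbb P_j$ only through the samples. Find the least $N$, denoted by $N^*$, for which some scheme achieves
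$$\Pr\{V(\theta)\le\epsilon\ \text{ and }\ c'\theta\le J(0)\}\ge1-\delta\tag{2}$$
on every instance with given $n,m,r$ that satisfies Assumptions 1–2, with $\Theta$ compact and $J(0)<\infty$.

The natural candidate is the *plain scenario problem* (SP)
$$\min_{\theta\in\Theta}c'\theta\quad\text{subject to}\quad\sum_{j=1}^m\max_{q\in S_j}f_j(\theta,q)\preceq0.\tag{3}$$
For Example 1, this is the problem of [1, Example 5] after the local cost bounds are eliminated.

We use two known tools. The first is the support-constraint argument of [2]. The second is the scenario bound of [3], [4], in a form close to the stable compression bound of [14]. Proofs are included because our auxiliary problems may be degenerate or have no solution.

**Lemma 1 (Support constraints).** Let $Z,C_1,\ldots,C_M\subseteq\mathbb R^d$ be convex, and let $z^*$ be the solution over $Z\cap\bigcap_{i\in[M]}C_i$. There is $I\subseteq[M]$ with $|I|\le d$ such that $z^*$ is the solution over $Z\cap\bigcap_{i\in T}C_i$ whenever $I\subseteq T\subseteq[M]$.

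*Proof.* The case $M\le d$ is trivial. The set $Z^-$ of points of $Z$ that strictly precede $z^*$ is convex, and $Z^-\cap\bigcap_iC_i=\emptyset$. By Helly's theorem, some $d+1$ of the sets $Z^-,C_1,\ldots,C_M$ have empty intersection. One of them is $Z^-$, since every $C_i$ contains $z^*$. Let $I$ index the others. ∎

**Lemma 2 (Scenario bound).** Let $\omega_1,\ldots,\omega_M$ be i.i.d. A measurable rule maps each sublist $(\omega_i)_{i\in T}$ to a decision $z_T$, or to no decision. Let $v(z)$ be the probability that the decision $z$ rejects a fresh $\omega$. Suppose that whenever $z_{[M]}$ exists, it rejects no $\omega_i$, and there is $I$ with $|I|\le d$ such that $z_T=z_{[M]}$ for all $T\supseteq I$. Then, for $\alpha,\gamma\in(0,1)$,
$$\Pr\{z_{[M]}\text{ exists and }v(z_{[M]})>\alpha\}\le\gamma^{-d}(1-(1-\gamma)\alpha)^M.$$

*Proof.* Call the event on the left $E$. Put each index in $T$ independently with probability $\gamma$. Let $E'$ be the event that $z_T$ exists, $v(z_T)>\alpha$, and $z_T$ rejects no $\omega_i$ with $i\notin T$. Since $E$ and $T\supseteq I$ together imply $E'$, we have $\Pr(E')\ge\gamma^d\Pr(E)$. Conditioning on $T$ and its samples gives
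$$\Pr(E')\le\mathbb E(1-\alpha)^{M-|T|}=(1-(1-\gamma)\alpha)^M.\qquad∎$$

## III. LIMITATION OF THE PLAIN SCENARIO PROBLEM

Although (3) has only $n$ variables, its optimizer can depend on a sample from every node. It can therefore record which nodes missed a rare outcome, and settle where exactly those outcomes are costly.

**Theorem 1 (Linear growth).** For all $m$ and $N$, there is an instance of Example 1 with compact convex $X\subset\mathbb R^2$ for which (3) always has a unique optimizer and the following holds. With probability at least $1/2$, the violation probability of this optimizer under the product law $\mathbb P_1\otimes\cdots\otimes\mathbb P_m$ is at least $1-2^{-m/(2N)}$.

Hence, for $\delta<1/2$, the plain SP needs $N\ge m\ln2/(-2\ln(1-\epsilon))$ in the worst case.

*Proof.* Let $X=\{x:0\le x_1\le1,\ x_1^2\le x_2\le1\}$. For $A\subseteq[m]$, set $\xi_A=\sum_{j\in A}2^{-j}$ and $v_A=(\xi_A,\xi_A^2)$. These points are distinct, and $v_A$ is the unique minimizer of $x_2-2\xi_Ax_1$ over $X$.

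Let $D_j=\operatorname{conv}\{v_A:j\notin A\}$. Then $v_A\notin D_j$ for $j\in A$, so we can choose $\kappa$ with $\kappa\operatorname{dist}(v_A,D_j)>2$ for all $A$ and all $j\in A$. Let $q_j\in\{0,1\}$ with $\mathbb P_j\{0\}=2^{-1/N}$, and define
$$h_j(x,0)=x_2/m-2^{1-j}x_1,\qquad h_j(x,1)=x_2/m+\kappa\operatorname{dist}(x,D_j).$$
Both functions are convex, and $h_j(x,1)\ge h_j(x,0)$ on $X$.

Let $A$ be the set of nodes whose samples are all zero. The plain SP minimizes
$$x_2-2\xi_Ax_1+\kappa\sum_{j\notin A}\operatorname{dist}(x,D_j).$$
Its unique optimizer is $x=v_A$, with level $t=-\xi_A^2$. If $q_j=1$ for some $j\in A$, then
$$\sum_ih_i(v_A,q_i)\ge\xi_A^2-2+\kappa\operatorname{dist}(v_A,D_j)>t.$$
Under the product law this happens with probability $1-2^{-|A|/N}$. Finally, $|A|$ is binomial with parameters $m$ and $1/2$, so $\Pr\{|A|\ge m/2\}\ge1/2$. ∎

The discrete laws here and in Section V can be made absolutely continuous, as assumed in [1], by replacing each value with an interval.

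## IV. THE BATCHED SCENARIO PROBLEM

### A. The Scheme and Its Guarantee

Fix positive integers $N_0,L,B$, and let $N=N_0+LB$.

**Algorithm 1: Batched scenario design**

1. **Local splitting:** Node $j$ splits $S_j$, by position, into a base $S_j^0$ of size $N_0$ and batches $S_j^1,\ldots,S_j^L$ of size $B$.
2. **Local functions:** Node $j$ forms the convex functions
$$b_j(\theta)=\max_{q\in S_j^0}f_j(\theta,q),\qquad g_j^\ell(\theta)=\max\Big\{b_j(\theta),\max_{q\in S_j^\ell}f_j(\theta,q)\Big\}.$$
3. **Network problem:** The nodes return the solution $\hat\theta$ of
$$\min_{\theta\in\Theta}c'\theta\quad\text{subject to}\quad\sum_{j=1}^mg_j^\ell(\theta)\preceq0,\quad\ell\in[L].\tag{4}$$

Problem (4) is a *relaxation* of (3) on the same samples, so its optimal value $\hat J$ is no larger. In particular, $\hat J$ never exceeds the value of (1). Throughout, let $d=n+\min\{r,n+1\}$.

**Theorem 2 (Logarithmic sample complexity).** Suppose that Assumptions 1–2 hold. For $\epsilon,\delta\in(0,1)$, let
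$$N_0=\Big\lceil\frac{5r}{\epsilon}\Big(d+\ln\frac{2mr}{\delta}\Big)\Big\rceil,\quad L=\Big\lceil5\Big(n+\ln\frac2\delta\Big)\Big\rceil,\quad B=\Big\lceil\frac{4r}\epsilon\Big\rceil,\tag{5}$$
so that $N=O(r(n+\ln(mr/\delta))/\epsilon)$. Then:

(a) $\Pr\{\hat\theta\text{ exists and }V(\hat\theta)>\epsilon\}\le\delta$.

(b) For every $\beta\in[0,1)$, $\Pr\{\hat J\le J(\beta/N)\}\ge1-\beta$.

In particular, if $\Theta$ is compact and $J(0)<\infty$, then $\hat\theta$ exists almost surely and satisfies (2).

If $\hat\theta$ exists almost surely, the two parts give $J(\epsilon)\le c'\hat\theta\le J(\beta/N)$ with probability at least $1-\delta-\beta$. This is informative even when the uncertainty is unbounded and (1) is infeasible.

### B. Proof of Theorem 2

The proof of (a) has three parts. The base ensures that each node rarely exceeds its level $b_j(\hat\theta)$. The batches ensure that independent excesses, oversampled $B$ times, usually fit into the remaining slack. A decoupling inequality then passes to arbitrary dependence. We begin with this inequality.

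**Lemma 3 (Decoupling).** Let $a,\eta\in(0,1)$ and $u\ge0$. Let $Y_1,\ldots,Y_m\ge0$ be arbitrarily dependent, with $\Pr\{Y_j>0\}\le a$. Let $M_1,\ldots,M_m$ be independent, where $M_j$ is distributed as the maximum of $B$ independent copies of $Y_j$. If $\Pr\{\sum_jM_j>u\}\le\eta$, then
$$\Pr\Big\{\sum_jY_j>u\Big\}\le\psi(a,\eta,B):=\frac{a}{1-(1-a)^B}\cdot\frac{1+\eta}{1-\eta}.$$

*Proof.* For $y\ge0$, let $\phi(y)=\min\{y/u,1\}$ if $u>0$, and $\phi(y)=\mathbf 1\{y>0\}$ if $u=0$. For nonnegative $y_j$,
$$\sum_jy_j>u\ \Rightarrow\ \sum_j\phi(y_j)\ge1,\qquad\quad\sum_j\phi(y_j)>1\ \Rightarrow\ \sum_jy_j>u.\tag{6}$$

Let $W=\sum_j\phi(M_j)$ and $p=\Pr\{W>1\}$. By (6), $p\le\eta$. On $\{W>1\}$, let $\sigma$ be the first index at which the partial sum exceeds one. On $\{\sigma=k\}$ we have $W\le2+\sum_{j>k}\phi(M_j)$. The last sum is independent of $\{\sigma=k\}$ and has mean at most $\mathbb EW$. Hence $\mathbb EW\le(1-p)+p(2+\mathbb EW)$, which gives
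$$\mathbb EW\le\frac{1+\eta}{1-\eta}.\tag{7}$$

For $x\in[0,1)$, let $G_j(x)=\Pr\{\phi(Y_j)>x\}\le a$. The function $\phi$ is nondecreasing, and $G\mapsto1-(1-G)^B$ is concave and vanishes at zero. Therefore
$$\mathbb E\phi(M_j)=\int_0^1\big[1-(1-G_j(x))^B\big]dx\ge\frac{1-(1-a)^B}{a}\,\mathbb E\phi(Y_j).\tag{8}$$
By (6) and Markov's inequality, $\Pr\{\sum_jY_j>u\}\le\sum_j\mathbb E\phi(Y_j)$. Now apply (8) and (7). ∎

The bound does not contain $m$. It needs a local risk $a$ comparable to the target risk of the constraint, where a union bound would need a risk $m$ times smaller. The next two lemmas verify its hypotheses at the data-dependent point $\hat\theta$.

**Lemma 4 (Local exceedance).** For $j\in[m]$, $s\in[r]$ and $a,\gamma\in(0,1)$,
$$\Pr\Big\{\hat\theta\text{ exists and }\mathbb P_j\{f_{js}(\hat\theta,q_j)>b_{js}(\hat\theta)\}>a\Big\}\le\gamma^{-d}(1-(1-\gamma)a)^{N_0}.$$

*Proof.* Condition on all samples except $S_j^0=(\omega_1,\ldots,\omega_{N_0})$. For nonempty $T\subseteq[N_0]$, let $\theta_T$ be the solution of (4) when the base of node $j$ is reduced to $T$. When it exists, define
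$$z_T=\Big(\theta_T,\ \max_{i\in T}f_{js}(\theta_T,\omega_i)\Big).$$
The empty list gives no decision. A decision $(\theta,\tau)$ rejects $q$ if $f_{js}(\theta,q)>\tau$. Clearly $z_{[N_0]}=(\hat\theta,b_{js}(\hat\theta))$ rejects no $\omega_i$. It remains to find the set $I$ required by Lemma 2.

Apply Lemma 1 to the $rL$ scalar constraints of (4). At most $n$ of them determine $\hat\theta$. Let $K\subseteq[r]$ consist of their component indices together with $s$, so that $n+|K|\le d$. Call (4) with only the components in $K$ the *reduced problem*. Its solution is also $\hat\theta$.

Lift the reduced problem to variables $(\theta,\tau)\in\mathbb R^n\times\mathbb R^K$, ordered with $\theta$ first. Let $Z$ be the convex set defined by $\theta\in\Theta$ and
$$\max\Big\{\tau_k,\max_{q\in S_j^\ell}f_{jk}(\theta,q)\Big\}+\sum_{j'\ne j}g_{j'k}^\ell(\theta)\le0,\qquad k\in K,\ \ell\in[L].$$
Let $C_i=\{(\theta,\tau):f_{jk}(\theta,\omega_i)\le\tau_k,\ k\in K\}$. For nonempty $T$, the projection of $Z\cap\bigcap_{i\in T}C_i$ onto $\theta$ is the feasible set of the reduced problem with base $T$. For each such $\theta$, the least admissible $\tau_k$ is $\max_{i\in T}f_{jk}(\theta,\omega_i)$. Thus the lifted solution for $T=[N_0]$ is $(\hat\theta,(b_{jk}(\hat\theta))_{k\in K})$.

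By Lemma 1, there is $I$ with $|I|\le d$ such that every $T\supseteq I$ has this same lifted solution. The set $I$ is nonempty, since $\tau$ can be decreased freely within $Z$. For $T\supseteq I$, the reduced problem with base $T$ therefore has solution $\hat\theta$, and $\max_{i\in T}f_{js}(\hat\theta,\omega_i)=b_{js}(\hat\theta)$.

The point $\hat\theta$ also satisfies the components outside $K$, because reducing the base only relaxes them. Hence $z_T=z_{[N_0]}$, and Lemma 2 applies. ∎

**Lemma 5 (Fresh batch).** Given the bases, let $U(\theta)$ be the probability that $\theta$ violates the vector constraint of (4) built from one fresh batch at every node. For $\eta,\gamma\in(0,1)$,
$$\Pr\{\hat\theta\text{ exists and }U(\hat\theta)>\eta\}\le\gamma^{-n}(1-(1-\gamma)\eta)^L.$$

*Proof.* Given the bases, the $L$ tuples $(S_1^\ell,\ldots,S_m^\ell)$ are i.i.d., and each defines a convex subset of $\mathbb R^n$. Apply Lemmas 1 and 2. ∎

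The last lemma controls the cost. It does not use convexity.

**Lemma 6 (Reliable points remain feasible).** If $N\ge2$, a fixed $\theta\in\Theta$ is infeasible for (3) with probability at most $NV(\theta)$.

*Proof.* The point $\theta$ is infeasible exactly when some tuple in $S_1\times\cdots\times S_m$ violates $\sum_jf_j(\theta,q_j)\preceq0$. Order the tuples by their sample indices. Select the first violating tuple, or the first tuple if none is violating. Let $R$ be the law of the selected tuple.

Its $j$-th entry is one of $N$ samples from $\mathbb P_j$, so its marginals satisfy $R_j\le N\mathbb P_j$. Thus $\tilde R_j=(N\mathbb P_j-R_j)/(N-1)$ is a probability measure, and
$$\mathbb P=\frac1NR+\Big(1-\frac1N\Big)\tilde R_1\otimes\cdots\otimes\tilde R_m$$
has marginals $\mathbb P_j$. It follows that $V(\theta)\ge\Pr\{\theta\text{ is infeasible}\}/N$. ∎

*Proof of Theorem 2.* We first keep all parameters free. By Lemmas 4 and 5, outside an event of probability at most
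$$mr\,\gamma^{-d}(1-(1-\gamma)a)^{N_0}+\gamma^{-n}(1-(1-\gamma)\eta)^L,\tag{9}$$
either $\hat\theta$ does not exist, or $U(\hat\theta)\le\eta$ and all $mr$ local exceedance probabilities are at most $a$.

Fix samples of the second kind, a component $s$, and any joint law $\mathbb P$ with marginals $\mathbb P_j$. Set
$$Y_j=\big(f_{js}(\hat\theta,q_j)-b_{js}(\hat\theta)\big)_+,\qquad u=-\sum_jb_{js}(\hat\theta).$$
Feasibility of $\hat\theta$ gives $u\ge0$. A fresh batch violates component $s$ exactly when $\sum_jM_j>u$, where $M_j$ is the largest value of $Y_j$ in the batch of node $j$. This has probability at most $\eta$, so Lemma 3 applies.

Moreover, $\sum_jf_{js}(\hat\theta,q_j)>0$ implies $\sum_jY_j>u$. Summing over $s$ and taking the supremum over $\mathbb P$ gives
$$V(\hat\theta)\le r\,\psi(a,\eta,B).\tag{10}$$

Now take $a=\epsilon/(3r)$, $\eta=1/3$ and $\gamma=1/e$. By (5), $(1-a)^B\le e^{-4/3}<1/3$, so the right side of (10) is at most $\epsilon$. Since $(1-1/e)/3>1/5$, the bound (9) is at most
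$$mr\,e^{d-\epsilon N_0/(5r)}+e^{n-L/5}\le\delta.$$
This proves (a).

For (b), we may assume $J(\beta/N)<\infty$. Choose $\theta_k\in\Theta$ with $V(\theta_k)\le\beta/N$ and $c'\theta_k\downarrow J(\beta/N)$. Feasibility for (3) implies feasibility for (4), so Lemma 6 gives $\Pr\{\hat J\le c'\theta_k\}\ge1-\beta$. Let $k\to\infty$. The final assertion follows from $\beta=0$ and compactness. ∎

### C. Distributed Computation

Problem (4) can be posed without moving any sample. On a connected undirected graph with neighbor sets $\mathcal N_j$, give node $j$ a copy $\theta_j\in\Theta$ and vectors $y_j^1,\ldots,y_j^L\in\mathbb R^r$. Impose
$$\theta_j=\theta_i\ \ (i\in\mathcal N_j),\qquad g_j^\ell(\theta_j)\preceq\sum_{i\in\mathcal N_j}(y_j^\ell-y_i^\ell)\ \ (\ell\in[L]).$$
Summing over $j$ recovers (4). Conversely, let $\theta$ satisfy (4). The vectors $g_j^\ell(\theta)-\frac1m\sum_ig_i^\ell(\theta)$ dominate $g_j^\ell(\theta)$ and sum to zero. They therefore lie in the range of the graph Laplacian, which supplies the $y_j^\ell$. Each node carries $n+rL$ variables, a number independent of $m$ and $\epsilon$.

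Alternatively, introduce bounds $t_j^\ell$ with $\sum_jt_j^\ell\preceq0$, and let node $j$ enforce $f_j(\theta,q)\preceq t_j^\ell$ for $q\in S_j^0\cup S_j^\ell$. This larger problem has a common set and private constraints, which is the form treated in [1] for directed graphs. If (4) has a unique optimizer, both reformulations return $\hat\theta$, so their auxiliary variables require no further samples.

### D. Comparisons with the State of the Art

(a) Separate data sets for separate constraints are studied in [5]–[8]. Conditioning on the other data sets, as in Lemma 4, is an idea from [5], [8]. These works concern the solution that enforces all sampled constraints. For Example 1 that is the solution of (3), for which Theorem 1 excludes any a priori sample size sublinear in $m$.

(b) Bounds independent of the number of agents are obtained in [9] for a structured class of costs, using common scenarios. In our setting, if the uncertainties are known to be independent, pairing the $i$-th samples of all nodes gives joint scenarios, and [3] applies with no dependence on $m$. The term $\ln m$ is thus the price of unknown dependence.

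(c) For known marginals, bounding the tail of a sum under unknown dependence is a classical problem in risk aggregation [10], [11]. The function $\phi$ in Lemma 3 is the one used in the dual bounds of [10]. Comparisons between dependent and independent variables are the subject of decoupling [13] and of correlation-gap bounds [12]. Here the marginals are unknown, and the decision is optimized on the same samples that certify it.

(d) Sampling more severe scenarios and asking only for a moderate violation level goes back to [16], where concentration assumptions are used. Batch maxima play that role here without such assumptions. The shared base makes $\ln m$ enter (5) additively with $n$.

### E. Extension to Finite Decision Sets

For finitely many decisions, the plain SP suffices and convexity is not needed.

**Theorem 3 (Finite decision sets).** Suppose that Assumption 2 holds, $\Theta$ is finite, and
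$$N\ge\frac{15}{\epsilon}\Big(\ln|\Theta|+r\ln(3m^2)+\ln\frac1\delta\Big).$$
With probability at least $1-\delta$, every feasible point of (3) satisfies $V(\theta)\le\epsilon$.

*Proof.* Fix $\theta$ with $V(\theta)>\epsilon$. By a union bound, it suffices to show that $\theta$ is feasible with probability at most $(3m^2)^re^{-\epsilon N/15}$.

Choose a joint law $\mathbb P$ under which the violation probability exceeds $\epsilon$. Label each $q$ by its first violated component, or by $0$ if there is none. Let $p_s$ be the probability of label $s$, so that $\sum_{s\in[r]}p_s>\epsilon$. Generate each sample of node $j$ as the $j$-th coordinate of its own independent draw from $\mathbb P$, and keep the label of that draw. Let $N_{js}$ count the samples of node $j$ with label $s$.

Condition on all labels. The samples remain independent. Those with label $s$ at node $j$ follow the $j$-th marginal $\mathbb P_j^s$ of the conditional law $\mathbb P^s$ given label $s$.

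Let $k_s=\min_jN_{js}$. Let $E_s$ be the event that component $s$ of (3) holds when only samples with label $s$ are used. If $k_s=0$, take $E_s$ to be the sure event. Feasibility implies every $E_s$, and these events are conditionally independent. With $\rho=(3/4)^{1/4}$, we claim that
$$\Pr\{E_s\mid\text{labels}\}\le3m\rho^{k_s}.\tag{11}$$

This is trivial for $k_s\le3$. Otherwise let $k=\lfloor k_s/4\rfloor$. At each node, use samples with label $s$ to form a base of size $k$ and $k$ batches of size three. Let $b_j$ be the base maximum of $f_{js}(\theta,\cdot)$. Except with probability at most $m(3/4)^k$, we have $\mathbb P_j^s\{f_{js}(\theta,q_j)>b_j\}\le1/4$ for all $j$. Fix such bases.

If $u=-\sum_jb_j<0$, then $E_s$ fails. If $u\ge0$, the excesses $Y_j=(f_{js}(\theta,q_j)-b_j)_+$ satisfy $\sum_jY_j>u$ with $\mathbb P^s$-probability one. Since $\psi(1/4,1/3,3)=32/37<1$, Lemma 3 shows that each batch has $\sum_jM_j>u$ with probability greater than $1/3$. Any such batch makes $E_s$ fail. Hence
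$$\Pr\{E_s\mid\text{labels}\}\le m(3/4)^k+(2/3)^k\le2m\rho^{k_s-3}\le3m\rho^{k_s},$$
which proves (11).

Finally, use $\rho^{k_s}\le\sum_j\rho^{N_{js}}$ and expand the product over $s$. The probability that $\theta$ is feasible is at most
$$(3m)^r\sum_{\sigma:[r]\to[m]}\mathbb E\prod_s\rho^{N_{\sigma(s)s}}=(3m)^r\sum_\sigma\prod_j\Big(1-(1-\rho)\sum_{s:\sigma(s)=j}p_s\Big)^N.$$
Each of the $m^r$ summands is at most $e^{-(1-\rho)\epsilon N}$, and $1-\rho>1/15$. ∎

## V. OPTIMALITY OF THE SAMPLE COMPLEXITY

Let $N^*_{\rm bin}$ be defined as $N^*$ in Problem 1, but for $\Theta\subseteq\{0,1\}^n$ and without Assumption 1.

**Theorem 4 (Lower bounds).** Let $\delta\le1/6$. The following bounds hold for both $N^*$ and $N^*_{\rm bin}$.

(a) If $m\ge r$ and $\epsilon\in(0,1)$, the sample complexity is at least
$$\frac{\ln(\lfloor m/r\rfloor/r)}{-\ln(1-\epsilon/r)}.$$

(b) If $\epsilon\le1/16$, it is at least $\max\{\ln(1/\delta)/(2\epsilon),\ \lfloor n/2\rfloor/(32\epsilon)\}$.

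*Proof.* Let $\Theta$ be $[0,1]^n$ or $\{0,1\}^n$, and consider a scheme that satisfies (2). All functions not specified below are zero.

(a) Form $r$ disjoint groups of $w=\lfloor m/r\rfloor$ nodes. Let $q_j\in\{0,1\}$ and $c'\theta=\theta_1$. For $j$ in group $s$, set $f_{js}=q_j-(w-1+\theta_1)/w$. Constraint $s$ then reads
$$\sum_{j\text{ in group }s}q_j\le w-1+\theta_1.$$

Fix $p\in(\epsilon/r,1/r)$. In the *null instance*, $\mathbb P_j\{1\}=p$ at every node. There is a joint law under which the $r$ events "all of group $s$ equals one" are disjoint and have probability $p$ each. Hence $V(\theta)\ge rp>\epsilon$ whenever $\theta_1<1$. The event $E$ that the scheme returns $\theta_1=0$ therefore has probability at most $\delta$.

In an *alternative instance*, one node of each group has $q_j=0$ surely, and the other laws are unchanged. Then $J(0)=0$, so $E$ has probability at least $1-\delta$.

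Choose these $r$ nodes uniformly and independently. Let $\pi=(1-p)^N$, and let $Z_s$ count the nodes of group $s$ whose samples are all zero. The likelihood ratio of this mixture to the null is $\Lambda=\prod_sZ_s/(w\pi)$. Under the null, the $Z_s$ are independent and binomial with parameters $w$ and $\pi$. Thus
$$\mathbb E\Lambda^2=\Big(1+\frac{1-\pi}{w\pi}\Big)^r\le e^{r/(w\pi)}.$$
By the Cauchy–Schwarz inequality, $(1-\delta)^2\le(\mathbb E[\Lambda\mathbf 1_E])^2\le\delta e^{r/(w\pi)}$. Since $(1-\delta)^2/\delta\ge25/6>e$, we obtain $(1-p)^N<r/w$. Let $p\downarrow\epsilon/r$.

(b) For the first bound, let $q_1\in\{0,1\}$, $f_{11}=q_1-\theta_1$ and $c'\theta=\theta_1$. If $q_1=0$ surely, the scheme must return $\theta_1=0$ with probability at least $1-\delta$. If $\mathbb P_1\{1\}=p>\epsilon$, this output fails, and the all-zero sample has probability $(1-p)^N$. Hence $(1-p)^N(1-\delta)\le\delta$. Letting $p\downarrow\epsilon$ gives
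$$N\ge\frac{\ln((1-\delta)/\delta)}{-\ln(1-\epsilon)}\ge\frac{\ln(1/\delta)}{2\epsilon}.$$

The second bound follows the standard argument of [15]. Let $k=\lfloor n/2\rfloor\ge1$, $c'\theta=\sum_i\theta_i$ and $q_1\in\{0,\ldots,n\}$. Set $f_{11}(\theta,0)=0$ and $f_{11}(\theta,i)=1-\theta_i$ for $i\in[n]$. Draw a uniform $k$-subset $A\subseteq[n]$, give each of its elements probability $16\epsilon/k$, and put the remaining mass on $0$. Then $J(0)=k$.

For the output $\theta$, let $H=\{i:\theta_i=1\}$ if $c'\theta\le k$, and $H=\emptyset$ otherwise. Thus $|H|\le k$. Success in (2) implies $|A\setminus H|\le k/16$, so
$$\mathbb E|A\setminus H|\le k/16+k/6<k/4.$$

Let $o$ be the number of elements of $A$ seen in the samples. Given the samples and $H$, every index lies in $A$ with probability at least $(k-o)/n$. At least $n/2$ indices lie outside $H$. Hence
$$\mathbb E|A\setminus H|\ge(k-\mathbb Eo)/2\ge(k-16\epsilon N)/2.$$
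The two estimates force $N>k/(32\epsilon)$. ∎

**Corollary 1 (Optimal sample complexity).** Let $\delta\le1/6$.

(a) For fixed $r$ and all $\epsilon\le1/16$, $N^*$ is of order $(n+\ln(m/\delta))/\epsilon$, with constants depending only on $r$.

(b) For fixed $n,r,\delta$ and $\epsilon\in(0,1)$,
$$\lim_{m\to\infty}\frac{N^*}{\ln m}=\frac1{-\ln(1-\epsilon/r)}.$$

(c) If $m\ge r^3$ and $\epsilon\le1/16$, then $N^*_{\rm bin}$ is of order $(n+r\ln m+\ln(1/\delta))/\epsilon$, with absolute constants. This is also a lower bound on the order of $N^*$.

*Proof.* For (a), combine Theorems 2 and 4. Instances with one constraint can be padded with zero constraints, so the lower bounds for $r=1$ hold for every $r$.

For (b), Theorem 4(a) gives the lower limit. For the upper limit, fix $a\in(0,\epsilon/r)$ and $\gamma\in(0,1)$. Choose $\eta$ small and $B$ large so that the right side of (10) is at most $\epsilon$. Choose $L$ so that the second term of (9) is at most $\delta/2$. None of these choices depends on $m$. The first term of (9) is at most $\delta/2$ for
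$$N_0=\frac{\ln m}{-\ln(1-(1-\gamma)a)}+O(1).$$
The proof of Theorem 2(b) applies to any $N_0,L,B$, so the cost requirement also holds. Let $m\to\infty$, and then $\gamma\downarrow0$ and $a\uparrow\epsilon/r$.

For (c), Theorem 3 and Lemma 6 give the upper bound. For the lower bound, let $w=\lfloor m/r\rfloor\ge r^2$. If $r\ge2$, then $w\ge4$ and $m<r(w+1)\le w^2$, so $w/r\ge\sqrt w\ge m^{1/4}$. If $r=1$, then $w/r=m$. Now apply Theorem 4. ∎

## VI. APPLICATION EXAMPLES

*Distributed robust optimization.* Consider Example 1 with $x\in\mathbb R^{32}$, $\epsilon=10^{-3}$ and $\delta=10^{-6}$, the values used in [1, Section III-A]. Then $n=33$ and $r=1$, and (5) gives $L=238$ and $B=4000$. The table compares the resulting number of samples per node with the bound of [4] for the plain SP with $32+m$ variables and independent uncertainties.

| $m$ | Plain SP | Batched SP |
|---|---|---|
| $10^2$ | $2.29\times10^5$ | $1.22\times10^6$ |
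| $10^4$ | $1.59\times10^7$ | $1.24\times10^6$ |
| $10^6$ | $1.58\times10^9$ | $1.26\times10^6$ |

The constants in (5) are not optimized. With these constants, the batched SP has the smaller requirement beyond about 730 nodes.

*Tolerance limits for a sum.* Let $q_j\in\mathbb R$, $\theta\in\mathbb R$, $c=1$ and $f_j=q_j-\theta/m$. Here $\hat\theta\le\sum_j\max S_j$, and $V$ is nonincreasing. Hence, with confidence $1-\delta$,
$$\mathbb P\Big\{\sum_jq_j>\sum_j\max S_j\Big\}\le\epsilon$$
holds simultaneously for all joint laws $\mathbb P$ with the given marginals. For fixed $\epsilon$ and $\delta$, the proof of Corollary 1(b) shows that $(1+o(1))\ln m/(-\ln(1-\epsilon))$ samples of each summand suffice. The summands need not have finite means.

## VII. CONCLUSION

We studied RCO with additive convex constraints when each node samples only its own uncertainty and the dependence between nodes is unknown. The plain scenario problem can need a number of samples per node that is linear in the network size. A convex relaxation built from a base and batches needs a logarithmic number, and the optimal coefficient of $\ln m$ was identified. For a fixed number of constraints, $\epsilon\le1/16$ and $\delta\le1/6$, the resulting sample size is optimal up to a constant. It remains open whether the additive order $(n+r\ln m+\ln(1/\delta))/\epsilon$, proved here for binary decisions and $m\ge r^3$, also holds for general convex problems.

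## REFERENCES

[1] K. You, R. Tempo, and P. Xie, "Distributed algorithms for robust convex optimization via the scenario approach," arXiv:1607.05507, 2016.

[2] G. Calafiore and M. C. Campi, "Uncertain convex programs: Randomized solutions and confidence levels," *Math. Program.*, vol. 102, 2005.

[3] M. C. Campi and S. Garatti, "The exact feasibility of randomized solutions of uncertain convex programs," *SIAM J. Optim.*, vol. 19, 2008.

[4] T. Alamo, R. Tempo, A. Luque, and D. R. Ramirez, "Randomized methods for design of uncertain systems: Sample complexity and sequential algorithms," *Automatica*, vol. 52, 2015.

[5] K. Margellos, A. Falsone, S. Garatti, and M. Prandini, "Distributed constrained optimization and consensus in uncertain networks via proximal minimization," arXiv:1603.02239, 2016.

[6] A. Falsone, K. Margellos, M. Prandini, and S. Garatti, "A scenario-based approach to multi-agent optimization with distributed information," in *Proc. IFAC World Congress*, 2020.

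[7] S. Garatti, A. Falsone, L. Manieri, A. Carè, M. C. Campi, and M. Prandini, "Scenario theory for multi-criteria data-driven decision making," arXiv:2604.00553, 2026.

[8] G. Schildbach, L. Fagiano, and M. Morari, "Randomized solutions to convex programs with multiple chance constraints," *SIAM J. Optim.*, vol. 23, 2013.

[9] G. Pantazis, F. Fele, and K. Margellos, "On the probabilistic feasibility of solutions in multi-agent optimization problems under uncertainty," arXiv:2009.02706, 2020.

[10] P. Embrechts and G. Puccetti, "Bounds for functions of dependent risks," *Finance Stoch.*, vol. 10, 2006.

[11] P. Embrechts, G. Puccetti, and L. Rüschendorf, "Model uncertainty and VaR aggregation," *J. Banking Finance*, vol. 37, 2013.

[12] S. Agrawal, Y. Ding, A. Saberi, and Y. Ye, "Price of correlations in stochastic optimization," *Oper. Res.*, vol. 60, 2012.

[13] V. H. de la Peña and E. Giné, *Decoupling: From Dependence to Independence*. Springer, 1999.

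[14] O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy, "Proper learning, Helly number, and an optimal SVM bound," in *Proc. COLT*, 2020.

[15] A. Ehrenfeucht, D. Haussler, M. Kearns, and L. Valiant, "A general lower bound on the number of examples needed for learning," *Inf. Comput.*, vol. 82, 1989.

[16] A. Nemirovski and A. Shapiro, "Scenario approximations of chance constraints," in *Probabilistic and Randomized Methods for Design under Uncertainty*. Springer, 2006.

[17] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*. Springer, 1998.
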